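# Error growth in the polynomial preconditioning of complex symmetric linear systems: a short proof and one exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertolazzi and Frego precondition complex symmetric linear systems with a Chebyshev or a Jacobi polynomial of a real symmetric matrix $M$ of order $N$ with spectrum in $(0,1]$. Their stability theorem states that additive local errors of size $\delta$ in the recurrence for the polynomial accumulate to at most $K\delta Nn$ after $n$ steps. An elementary proof, based on one quadratic identity, is given here for the Chebyshev recurrence with any fixed parameter, and for the Jacobi recurrence when $1$ is not an eigenvalue of $M$. It replaces $N$ by $\sqrt N$ and gives $K$ explicitly in terms of the extreme eigenvalues and the Chebyshev parameter. In the one remaining case the original statement is false: the worst-case error is quadratic in $n$.

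## 1. Introduction

Consider the linear system $Ax=b$ with $A=B+iC$, where $B$ and $C$ are real symmetric positive semidefinite $N\times N$ matrices and $M=B+C$ is positive definite. The modified Hermitian and skew-Hermitian splitting (MHSS) of Bai, Benzi and Chen [1, 2] reduces its preconditioning to the application of $M^{-1}$. Bertolazzi and Frego [3] scale the spectrum $\sigma(M)$ into $(0,1]$ and replace $M^{-1}$ by a polynomial in $M$, evaluated by a three-term recurrence. Since they use degrees up to $1000$, the method depends on a bound for the propagation of rounding errors.

Their main theorem [3, Theorem 6.4] asserts that, if every step commits an error of maximum norm at most $\delta$, then the accumulated error satisfies

$$\|e^{(n)}\|_\infty\le K\,\delta\,N\,n,\qquad n\ge1. \tag{1}$$

Here $\delta$ has the meaning that it has in their proof, although their statement calls it the amplitude of an eigenvalue stripe. The constant $K$ is not specified. It is obtained separately for each eigenvalue, so it may depend on $\sigma(M)$ and on the coefficients. The argument combines a theorem on the joint spectral radius with a long case analysis of characteristic roots. It also contains a gap, described in Remark 4.5.

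Error propagation in the Chebyshev iteration is a classical subject [4, 5, 11]. It is usually expressed through Chebyshev polynomials of the second kind, and recent results on sensitivity to additive errors are in [8]. That representation relies on a rescaling to constant coefficients, which the Jacobi recurrence does not share. For the related Legendre recurrence, a quadratic error bound is derived by generating series in [7, Section 8].

This note treats both recurrences of [3] with one short argument, which needs no characteristic roots, matrix products or special functions. The tool is not new. It is the discrete energy of three-level difference schemes, as in Samarskii's theory [9]. Monotonicity of a coefficient is used as in Sonin's theorem [10, Section 7.31]; see also [6] for Turán-type forms under monotone coefficients. What is added here is the observation that the coefficients of [3] have exactly the required monotonicity, together with the resulting bounds and a counterexample.

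The counterexample shows that **(1) is false for the Jacobi recurrence when $1\in\sigma(M)$**, a case that [3] allows. In every other case (1) is proved, with $\sqrt N$ in place of $N$.

The note is organized as follows. Section 2 recalls why $M$ is the matrix to be inverted. Section 3 puts the two recurrences in a common form. Section 4 proves the stability theorem and then examines its limits, and Section 5 summarizes the results. The stability proof uses only Section 3.

## 2. Use of MHSS as preconditioner

The splitting used in [3] is $A=P-Q$, with $P=(1+i)M$ and $Q=C+iB$. With $G=P^{-1}Q$, performing $n$ steps from the zero vector amounts to multiplying by $\mathcal P_n^{-1}=(I+G+\dots+G^{n-1})P^{-1}$.

For completeness, the next lemma gives the condition number bound of [3, Corollary 2.2] in an explicit norm. It is a direct consequence of the spectral analysis in [2], and no novelty is claimed for it.

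**Lemma 2.1.** *In the operator norm induced by $\|x\|_M=\|M^{1/2}x\|_2$, for every $n\ge1$,*

$$\kappa(\mathcal P_n^{-1}A)\le\frac{1+2^{-n/2}}{1-2^{-n/2}}\le\frac{1+0.8^n}{1-0.8^n}\le 9 .$$

*Proof.* The matrix $W=M^{-1/2}BM^{-1/2}$ is symmetric with spectrum in $[0,1]$. Hence $M^{1/2}GM^{-1/2}=(I-W+iW)/(1+i)$ is normal, and its eigenvalues have squared modulus $((1-w)^2+w^2)/2\le 1/2$, with $w\in\sigma(W)$. Thus $\|G\|_M\le2^{-1/2}$. Since $\mathcal P_n^{-1}A=I-G^n$, the Neumann series gives the bound. ∎

## 3. Preconditioning with polynomials

From now on the following is assumed, as in [3].

**Assumption 3.1.** *The matrix $M$ is real symmetric and $\sigma(M)\subset(0,1]$.*

The vector $M^{-1}v$ is approximated by $v^{(n)}=s_n(M)v$, where $s_n$ is a polynomial of degree $n$. Starting from $v^{(0)}$ and $v^{(1)}$, these vectors are computed by

$$v^{(n)}=a'_n\big(Mv^{(n-1)}-v\big)+b'_nv^{(n-1)}+c'_nv^{(n-2)},\qquad n\ge2. \tag{2}$$

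The two families of coefficients defined in [3] are recalled next. Both will be written as

$$a'_n=-2\theta_n(1+\beta_n),\qquad b'_n=1+\beta_n,\qquad c'_n=-\beta_n. \tag{3}$$

### 3.1. Chebyshev polynomial preconditioner

Fix $\epsilon\in(0,1)$, define $\tau>0$ by $\cosh\tau=(1+\epsilon)/(1-\epsilon)$, and put $t_n=\cosh n\tau$. The coefficients are

$$a'_n=-\frac{4}{1-\epsilon}\,\frac{t_n}{t_{n+1}},\qquad b'_n=2\,\frac{1+\epsilon}{1-\epsilon}\,\frac{t_n}{t_{n+1}},\qquad c'_n=-\frac{t_{n-1}}{t_{n+1}} .$$

The ratio $\gamma_n$ of [3] is $-t_n/t_{n+1}$. Because $t_{n+1}+t_{n-1}=2t_n\cosh\tau$, the form (3) holds with

$$\beta_n=\frac{t_{n-1}}{t_{n+1}},\qquad \theta_n=\frac1{1+\epsilon}. \tag{4}$$

### 3.2. Jacobi polynomial preconditioner

Put $D_n=(2n+1)(n+2)^2$. The coefficients are

$$a'_n=-4+\frac{2(3n+5)}{(n+2)^2},\qquad b'_n=2-\Delta_n,\qquad c'_n=-1+\Delta_n,\qquad \Delta_n=\frac{2(3n^2+6n+2)}{D_n}.$$

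In factored form,

$$a'_n=-\frac{2(n+1)(2n+3)}{(n+2)^2},\qquad b'_n=\frac{4(n+1)^3}{D_n},\qquad c'_n=-\frac{n^2(2n+3)}{D_n}.$$

Therefore (3) holds with

$$\beta_n=\frac{n^2(2n+3)}{D_n},\qquad \theta_n=\frac{(2n+1)(2n+3)}{4(n+1)^2}=1-\frac1{4(n+1)^2}. \tag{5}$$

### 3.3. Recurrence formula for the error

Suppose that the computation of $v^{(n)}$ commits an additive error $\varrho^{(n)}\in\mathbb C^N$. By (2) and (3), the accumulated error satisfies $e^{(0)}=\varrho^{(0)}$, $e^{(1)}=\varrho^{(1)}$ and

$$e^{(n)}=(1+\beta_n)(I-2\theta_nM)\,e^{(n-1)}-\beta_n\,e^{(n-2)}+\varrho^{(n)},\qquad n\ge2. \tag{6}$$

This is the error recurrence of [3]. Let (4) and (5) define $\theta_n$ also for $n=1$. In both families,

$$|\beta_n|\le1,\qquad 0<\theta_1\le\theta_2\le\cdots,\qquad \theta_n<1. \tag{7}$$

The stability proof needs no other property of the coefficients.

## 4. Numerical stability

**Definition 4.1.** For $0<\mu<1$ and $u,v\in\mathbb C$, let

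$$|(u,v)|_\mu^2=\frac{|u-(1-2\mu)v|^2}{\mu}+4(1-\mu)|v|^2=\frac{|u-v|^2}{\mu}+4\operatorname{Re}(u\bar v). \tag{8}$$

The two expressions agree, as is seen by expanding $|(u-v)+2\mu v|^2$. The first shows that $|\cdot|_\mu$ is a norm on $\mathbb C^2$. The second shows that it is symmetric in $u$ and $v$, that it is nonincreasing in $\mu$, and that $|(u,0)|_\mu=|u|/\sqrt\mu$.

**Theorem 4.2.** *Under Assumption 3.1 and conditions (7), the solution of (6) satisfies, for all $n\ge1$,*

$$\|e^{(n)}\|_2\le\frac{K_n}{2}\sum_{k=0}^n\|\varrho^{(k)}\|_2,\qquad K_n=\max_{\lambda\in\sigma(M)}\frac1{\sqrt{\theta_1\lambda\,(1-\theta_n\lambda)}} .$$

*In particular, if $\|\varrho^{(k)}\|_\infty\le\delta$ for all $k$, then*

$$\|e^{(n)}\|_\infty\le K_n\,\delta\,\sqrt N\,n .$$

*For the two preconditioners the factor $K_n$ is as follows.*

- *(a) For the Chebyshev recurrence, $\displaystyle K_n=\max_{\lambda\in\sigma(M)}\frac{1+\epsilon}{\sqrt{\lambda(1+\epsilon-\lambda)}}$.*
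- *(b) For the Jacobi recurrence with $1\notin\sigma(M)$, $\displaystyle K_n\le\max_{\lambda\in\sigma(M)}\frac{4}{\sqrt{15\,\lambda(1-\lambda)}}$.*
- *(c) For the Jacobi recurrence in any case, $\displaystyle K_n\le\frac{8(n+1)}{\sqrt{15\,\lambda_{\min}(M)}}$.*

*Thus (1) holds in cases (a) and (b).*

*Proof.* Fix an orthonormal basis of eigenvectors of $M$. Let $f_n$ and $\eta_n$ be the components of $e^{(n)}$ and $\varrho^{(n)}$ along one of them, with eigenvalue $\lambda$. Put $\mu_n=\theta_n\lambda\in(0,1)$. Then (6) reads

$$(f_n-\eta_n)-(1-2\mu_n)f_{n-1}=-\beta_n\big(f_{n-2}-(1-2\mu_n)f_{n-1}\big).$$

Since $|\beta_n|\le1$, the first expression in (8) gives

$$|(f_n-\eta_n,\,f_{n-1})|_{\mu_n}\le|(f_{n-2},\,f_{n-1})|_{\mu_n}.$$

Let $E_n=|(f_n,f_{n-1})|_{\mu_n}$. By symmetry and by $\mu_n\ge\mu_{n-1}$, the right-hand side is at most $E_{n-1}$. The triangle inequality therefore yields

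$$E_n\le E_{n-1}+\frac{|\eta_n|}{\sqrt{\mu_1}}\quad(n\ge2),\qquad E_1\le\frac{|\eta_0|+|\eta_1|}{\sqrt{\mu_1}} .$$

Summing, and using the first expression in (8) with the arguments exchanged,

$$2\sqrt{1-\mu_n}\,|f_n|\le E_n\le\frac1{\sqrt{\mu_1}}\sum_{k=0}^n|\eta_k| .$$

So $|f_n|\le\frac12K_n\sum_k|\eta_k|$ for every component, and Minkowski's inequality gives the first estimate. The second follows from $\|\varrho^{(k)}\|_2\le\delta\sqrt N$ and $n+1\le2n$.

Finally, (a) is obtained by substituting (4). For (5), $\theta_1=15/16$, and $1-\theta_n\lambda$ is at least both $1-\lambda$ and $1/(4(n+1)^2)$. This gives (b) and (c). ∎

By concavity of the expression under the square root, each maximum is attained at an extreme eigenvalue. This completes the proof of the stability theorem. The rest of the section is not needed for it, and shows that its restrictions cannot be removed.

### 4.1. The exceptional case

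**Proposition 4.3.** *Consider the Jacobi recurrence, with $\delta>0$.*

- *(a) If $1\in\sigma(M)$, there are local errors with $\|\varrho^{(k)}\|_\infty\le\delta$ such that $\|e^{(n)}\|_\infty=\delta(n+2)^2/9$ for every $n$. Hence no constant $K$ satisfies (1).*
- *(b) Let $N=1$, $M=\lambda\in(0,1)$ and $d=\min\{\lambda,1-\lambda\}$. If (1) holds for all local errors bounded by $\delta$, then $K\ge1/(25\sqrt d)$.*

*Proof.* A scalar sequence $g_n$ solves (6) with $M=\lambda$ when the local errors are $g_0$, $g_1$ and

$$R_n=g_n-(a'_n\lambda+b'_n)g_{n-1}-c'_ng_{n-2},\qquad n\ge2 .$$

(a) Take $\lambda=1$ and $g_n=(-1)^n(n+2)^2$. Since $a'_n+b'_n=-2(n+1)(2n^2+4n+1)/D_n$,

$$(-1)^nR_n=\frac{(2n+1)(n+2)^4-2(n+1)^3(2n^2+4n+1)+n^4(2n+3)}{D_n}=\frac{18n^3+54n^2+50n+14}{2n^3+9n^2+12n+4}.$$

This lies in $(0,9)$, while $|g_0|=4$ and $|g_1|=9$. It suffices to take $e^{(n)}=(\delta/9)\,g_nz$, where $Mz=z$ and $\|z\|_\infty=1$.

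(b) At $\lambda=0$ the sequence $g_n=(n+2)^2$ gives

$$R_n=(2n+3)-\beta_n(2n+1)=-2a'_n\in(0,8).$$

So each endpoint of $[0,1]$ has a sequence of modulus $(n+2)^2$ whose local errors are bounded by $9$. Use the sequence of the endpoint nearest to $\lambda$, and let $m=\lfloor d^{-1/2}\rfloor\ge1$.

Since $|a'_k|<4$, moving from that endpoint to $\lambda$ changes $R_k$ by at most $4d(k+1)^2$, which is at most $16$ for $k\le m$. The local errors up to step $m$ are therefore bounded by $25$. After rescaling by $\delta/25$, inequality (1) at step $m$ gives

$$K\ge\frac{(m+2)^2}{25m}\ge\frac1{25\sqrt d}.\qquad ∎$$

Consequently the quadratic order in Theorem 4.2(c) is exact when $1\in\sigma(M)$. The constant in Theorem 4.2(b) has the correct order at both ends of the interval. These are worst-case statements for the error model (6), and the errors of a particular floating point computation may be smaller.

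**Remark 4.4.** The exceptional case does occur. The scaling of [3] replaces $M$ by $SMS$, where $S$ is diagonal with $S_{ii}=(\sum_j|M_{ij}|)^{-1/2}$. If $M$ has nonnegative entries, then $SMS$ is similar to the stochastic matrix $S^2M$ and has the eigenvalue $1$. The same is true for the five-point Laplacian, after a chessboard change of signs. Multiplying the scaled system by a fixed number in $(0,1)$ restores case (b) of Theorem 4.2.

**Remark 4.5.** The proof in [3] shows that each companion matrix of the scalar recurrence has spectral radius below $1$, and infers that their joint spectral radius is below $1$. This inference fails. In the Jacobi case the determinants of these matrices are $\beta_n\to1$, so their joint spectral radius is at least $1$ for every $\lambda$.

### 4.2. A Chebyshev constant independent of the matrix

One might read (1) as requiring a constant that does not depend on $M$. Proposition 4.3 rules this out for the Jacobi recurrence. For the Chebyshev recurrence with fixed $\epsilon$ it is true, and follows from the classical representation by the polynomials $U_j$ of the second kind (compare [4, 5]).

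**Proposition 4.6.** *Under Assumption 3.1, for the Chebyshev recurrence, both estimates of Theorem 4.2 also hold with $K_n$ replaced by $(1+\sqrt\epsilon)^2/\sqrt\epsilon$.*

*Proof.* Keep the notation $f_n,\eta_n,\lambda$, and put $\xi=(1+\epsilon-2\lambda)/(1-\epsilon)$. The sequence $y_n=t_{n+1}f_n$ satisfies $y_n=2\xi y_{n-1}-y_{n-2}+t_{n+1}\eta_n$. Hence, with $U_{-1}=0$,

$$t_{n+1}f_n=\sum_{k=1}^nU_{n-k}(\xi)\,t_{k+1}\eta_k-U_{n-2}(\xi)\,t_1\eta_0. \tag{9}$$

Since $|\xi|\le\cosh\tau$, one has $|U_j(\xi)|\le\sinh((j+1)\tau)/\sinh\tau$. For $0\le k\le n$, the addition formula for $\sinh$ gives

$$\sinh((n-k+1)\tau)\,t_{k+1}\le\sinh((n+2)\tau)\le e^\tau t_{n+1}.$$

Therefore $|f_n|\le(e^\tau/\sinh\tau)\sum_k|\eta_k|$, and $e^\tau/\sinh\tau=(1+\sqrt\epsilon)^2/(2\sqrt\epsilon)$. The components are combined as in Theorem 4.2. ∎

**Remark 4.7.** In [3] the parameter $\epsilon$ is tuned to the final degree $m$, so that $t_{m+1}$ equals a prescribed number $L$.

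If $1\notin\sigma(M)$, Theorem 4.2(a) gives $K_n\le\max_{\lambda\in\sigma(M)}2/\sqrt{\lambda(1-\lambda)}$ for every $\epsilon$. The bound then stays linear in $m$ under this tuning.

If $1\in\sigma(M)$, no constant is uniform in $\epsilon$. For $\lambda=1$ one has $\xi=-1$ and $U_j(\xi)=(-1)^j(j+1)$. Taking $\eta_0=0$ and $\eta_k=(-1)^{m-k}\delta$ in (9) gives $f_m\ge\delta\,m(m+1)/(2L)$.

## 5. Conclusions

Both recurrences of [3] have a momentum coefficient $\beta_n$ of modulus at most $1$ and a nondecreasing parameter $\theta_n<1$. These facts and identity (8) bound the accumulated error by $K\delta\sqrt N\,n$, with an explicit $K$, for the Chebyshev recurrence with fixed $\epsilon$ and for the Jacobi recurrence when $1\notin\sigma(M)$. When $1\in\sigma(M)$, the Jacobi recurrence has quadratic worst-case error growth, so the original theorem must exclude that case. Scaling the spectrum into a closed subinterval of $(0,1)$ gives a linear bound for both preconditioners, uniformly in $\epsilon$.

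## References

[1] Z.-Z. Bai, M. Benzi and F. Chen, *Modified HSS iteration methods for a class of complex symmetric linear systems*, Computing 87 (2010), 93–111.

[2] Z.-Z. Bai, M. Benzi and F. Chen, *On preconditioned MHSS iteration methods for complex symmetric linear systems*, Numer. Algorithms 56 (2011), 297–317.

[3] E. Bertolazzi and M. Frego, *Preconditioning complex symmetric linear systems*, arXiv:1405.6297 (2014). A journal version appeared in Math. Probl. Eng. (2015). All statements and numbers quoted here refer to the arXiv version.

[4] G. H. Golub, *Bounds for the round-off errors in the Richardson second order method*, BIT 2 (1962), 212–223.

[5] G. H. Golub and M. L. Overton, *The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems*, Numer. Math. 53 (1988), 571–593.

[6] I. Krasikov, *Turán inequalities for three term recurrences with monotonic coefficients*, arXiv:1101.3204 (2011).

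[7] M. Mezzarobba, *Rounding error analysis of linear recurrences using generating series*, arXiv:2011.00827 (2020).

[8] D. Pasechnyuk-Vilensky and M. Takáč, *Chebyshev-exact acceleration under gradient variation*, arXiv:2612.31611 (2026).

[9] A. A. Samarskii, *On the stability of operator-difference schemes* (in Russian), Aplikace matematiky 13 (1968), 181–186. See also *The Theory of Difference Schemes*, Marcel Dekker, 2001.

[10] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[11] H. Woźniakowski, *Numerical stability of the Chebyshev method for the solution of large linear systems*, Numer. Math. 28 (1977), 191–209.
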